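# On the Worst Random Instances of Adaptable 2-Colorability and $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary colors the edges of a dense $k$-uniform hypergraph red and blue, after which a random subhypergraph is kept. We prove that the result is adaptably 2-colorable with high probability if its expected degrees are at most a constant $d<k\alpha_k$, where $\alpha_k$ is the threshold of uniform random $k$-SAT. This constant is best possible. More generally, the same degree bound makes every random $k$-CNF formula with independent clauses of probability $O(n^{1-k})$ satisfiable with high probability, however its variables and signs are distributed. If only bounded expected degrees and small expected codegrees are assumed, uniform random $k$-SAT still maximizes, up to $o(n)$, the number of clauses that must be violated at a given degree. The main step holds under these weaker assumptions for any finite family of Boolean constraints: negating all arguments at random cannot lower the expected minimum cost by more than $o(n)$. The method also shows that, among sparse random subgraphs of graphs of large degree, the Erdős–Rényi graph is asymptotically the worst for independent sets and for the number of violated edges in a correspondence coloring.

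## 1 Introduction

Let $G$ be a $k$-uniform hypergraph whose edges are colored red and blue. A red/blue coloring of the vertices is *adapted* to the edge coloring if no edge has all of its vertices in its own color. When such a coloring exists, $G$ is *adaptably 2-colorable*. Each edge forbids one assignment to its $k$ vertices, so this is a special case of $k$-SAT.

For a random graph, the answer depends on who colors the edges. Snow [Sno26] showed that the threshold in $\mathcal G(n,d/n)$ is $d=2$ when the colors are random. He also noted that it is $d=1$ when they are chosen by an adversary who has seen the graph. We study an *oblivious* adversary, who chooses both a host hypergraph $G$ and its edge coloring, but does so before the edges are sampled. This adversary can unbalance the colors, correlate them with the structure of $G$, and give $G$ communities or a geometry. We ask whether any such choice is more effective than random colors on the complete hypergraph.

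The same question can be asked for any constraints, and we work in the following model.

**Definition 1.** Fix $k\ge2$, a finite set $\Omega$, and a finite family $\mathcal F$ of functions $\Omega^k\to[0,1]$. A *constraint* on a set $V$ of $n$ vertices is a tuple $C=(f;v_1,\dots,v_k)$ with $f\in\mathcal F$ and distinct $v_i\in V$. Its cost under $\sigma:V\to\Omega$ is $f(\sigma(v_1),\dots,\sigma(v_k))$. An *intensity* $\mu$ assigns a number $\mu(C)\ge0$ to each constraint. The random instance $\Phi(\mu)$ contains $\mathrm{Po}(\mu(C))$ copies of each $C$, independently. We write $\operatorname{val}(\mu)$ for the expectation of its minimum total cost.

A *clause* is a constraint for which $\Omega=\{\pm1\}$ and $f$ is the indicator of one point. A clause $C$ is present with probability $1-e^{-\mu(C)}$. So, for questions of satisfiability, Definition 1 covers every model in which clauses appear independently with probabilities less than one.

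**Definition 2.** The *degree* of $v$ is $d_v=\sum_{C\ni v}\mu(C)$. The *codegree* of $u\ne v$ is $\sum_{C\ni u,v}\mu(C)$. An intensity is *$(D,\delta)$-bounded* if all degrees are at most $D$ and all codegrees are at most $\delta$.

We write $G_p$ for the subhypergraph of $G$ that keeps each edge independently with probability $p$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

### 1.1 Related Work

**Adaptable and Correspondence Coloring.** Adaptable coloring was introduced by Hell and Zhu [HZ08]. For random graphs with random edge colors, Snow [Sno26] showed that the critical window obeys the same $n^{-1/3}$ bounds as that of random 2-SAT. In a *correspondence assignment* [DP18], each vertex has a list of colors, and each edge carries a matching of forbidden pairs between the lists of its ends.

**Uniform Random $k$-SAT.** Take $\mathrm{Po}(\alpha n)$ clauses, each made of $k$ independent uniform literals. Let $e_{k,n}(\alpha)$ be the expected minimum number of violated clauses, divided by $n$. We use two known facts.

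- The limit $e_k(\alpha)=\lim_n e_{k,n}(\alpha)$ exists for all $k\ge 2$ [BGT13].
- There is a constant $\alpha_k$ such that the formula is w.h.p. satisfiable for $\alpha<\alpha_k$ and w.h.p. unsatisfiable for $\alpha>\alpha_k$. We have $\alpha_2=1$ [CR92, Goe96], and existence for all $k\ge3$ is due to Carenini [Car26]. For $k\geq 3$, $e_k(\alpha)=0$ if $\alpha<\alpha_k$ and $e_k(\alpha)>0$ if $\alpha>\alpha_k$ [Pan26, Theorem 1.1].

Achlioptas and Vorobyev [AV26] have determined $\alpha_k$ for every $k\ge3$. For example, $\alpha_3=4.26678\ldots$.

**Other Sign Distributions.** Non-uniform versions of random 2-SAT are treated in [CFS07, MS10]. Larsson and Markström [LM19] study $k$-SAT with independent biased signs, and show that a small bias raises the threshold quadratically. Random colors on the complete hypergraph give *monotone* random $k$-SAT. Its threshold was conjectured to be $\alpha_k$ in [LM23], and this was recently proved in [Pol27]. In these results for $k\ge3$, the variables of a clause are uniform and its signs are independent of its variables. We assume neither. An adversary who sees the sampled hypergraph is predicted to lower the 3-SAT threshold to about $3.39$ [CZ10].

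### 1.2 Results

Our first theorem determines the power of the oblivious adversary on dense hosts.

**Theorem 1.1.** *Fix $k\ge2$ and $c,d>0$.*

*a. Suppose $d<k\alpha_k$. Let $\Delta\ge cn^{k-1}$, and let $G$ be an $n$-vertex $k$-uniform hypergraph of maximum degree at most $\Delta$, with any fixed red/blue edge coloring. Then $G_{d/\Delta}$ is w.h.p. adaptably 2-colorable.*

*b. Suppose $d>k\alpha_k$, and let $G$ be complete, with $\Delta=\binom{n-1}{k-1}$. Then $G$ has an edge coloring for which $G_{d/\Delta}$ is w.h.p. not adaptably 2-colorable.*

Part (a) is a case of a criterion for arbitrary clause distributions.

**Theorem 1.2.** *Fix $k\ge2$, $K>0$ and $d<k\alpha_k$. Let $\mu$ be an intensity on clauses with all degrees at most $d$ and with $\mu(C)\le Kn^{1-k}$ for all $C$. Then $\Phi(\mu)$ is w.h.p. satisfiable.*

For instance, take any distribution on clauses that uses all variables equally often and gives each clause probability $O(n^{-k})$. Then $\lfloor\alpha n\rfloor$ independent samples are w.h.p. satisfiable for every $\alpha<\alpha_k$. No such distribution has a lower threshold than the uniform one. For $k=3$ the sharp degree bound is $12.8003\ldots$.

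The bound on $\mu(C)$ cannot simply be dropped. A disjoint union of uniform random formulas of bounded size has linearly many unsatisfiable parts. However, an approximate statement needs only small codegrees, and it holds above the threshold as well.

**Theorem 1.3.** *For all $k\ge2$ and $D,\varepsilon>0$ there is $\delta>0$ such that every $(D,\delta)$-bounded intensity on clauses satisfies*
$$\operatorname{val}(\mu)\le\sum_{v\in V}e_k(d_v/k)+\varepsilon n .$$

Uniform random $k$-SAT attains this bound asymptotically at every density. Since $\delta$ does not depend on $n$, the theorem applies even to linear hypergraphs of large constant degree.

The proof removes the adversary's control of the signs and of the host separately. The first step works on each host individually and for arbitrary Boolean constraints. When $\Omega=\{\pm1\}$, let $\operatorname{val}^{\pm}(\mu)$ be the expected minimum cost after every argument of every constraint of $\Phi(\mu)$ is negated independently with probability $1/2$.

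**Theorem 1.4.** *For every $k\ge 2$, every finite family $\mathcal F$ of functions $\{\pm1\}^k\to[0,1]$, and all $D,\varepsilon>0$, there is $\delta>0$ such that every $(D,\delta)$-bounded intensity satisfies*
$$\operatorname{val}(\mu)\le\operatorname{val}^{\pm}(\mu)+\varepsilon n .$$

The second step is not restricted to two colors, and gives the following for graphs.

**Theorem 1.5.** *For all $d,\varepsilon>0$ and $q\ge2$ there is $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$, let $G$ be an $n$-vertex graph of maximum degree at most $\Delta$, and let $p=d/\Delta$. Then*
$$\frac{\mathbb E X}{n}\le\liminf_{N\to\infty}\frac{\mathbb E X_N}{N}+\varepsilon$$
*in each of the following cases.*

*a. $X$ and $X_N$ are the vertex cover numbers of $G_p$ and $\mathcal G(N,d/N)$.*

*b. $G$ has a fixed correspondence assignment with lists of size $q$, and $X$ is the least number of edges of $G_p$ violated by a coloring. Here $X_N$ is the least number of monochromatic edges in a $q$-coloring of $\mathcal G(N,d/N)$.*

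*c. $G$ has a fixed edge coloring with $q$ colors and at most $\Delta/q$ edges of each color at each vertex. The variable $X$ is the least number of edges of $G_p$ with both ends in the edge's color, over all $q$-colorings of the vertices. Here $X_N$ is the same quantity for $\mathcal G(N,d/N)$ with uniformly random edge colors.*

We do not know whether the balance condition in (c) can be removed when $q\ge3$.

Our main tool is proved in Section 3. We replace each vertex by a random collection of modified copies of itself, and show that the expected costs of the copies at a typical vertex are nearly additive. In Section 4 we combine this with a positive semidefinite kernel to prove Theorem 1.4. In Section 5 we use it to delete most vertices and clone the rest. The cloned instance can be compared with a disjoint union of instances on cliques, which gives Theorems 1.3 and 1.5. Section 6 passes from $o(n)$ violated clauses to none. That step adapts the deletion argument of Carenini and OpenAI [Car26, OAI26], presented for all $k\ge3$ in [Pan26].

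## 2 Probability Preliminaries

### 2.1 Notation

For Theorem 1.5(a) we allow a fixed *vertex cost* $h:\Omega\to[0,1]$, which adds $h(\sigma(v))$ to the total cost for each variable $v$. In all other applications $h=0$.

Consider an instance on $n'$ variables with total cost $H(\sigma)$. For $\beta>0$, its *free energy* is
$$F=-\frac1\beta\ln\Big(|\Omega|^{-n'}\sum_\sigma e^{-\beta H(\sigma)}\Big).$$
We write $\langle\cdot\rangle$ for the average under the *Gibbs measure*, which is proportional to $e^{-\beta H}$. Clearly
$$\min H\le F\le\min H+\frac{n'\ln|\Omega|}{\beta}.\tag{1}$$
One more constraint raises each of $\min H$ and $F$ by an amount in $[0,1]$. Hence $\operatorname{val}$ is nondecreasing in $\mu$, and
$$|\operatorname{val}(\mu)-\operatorname{val}(\mu')|\le\sum_C|\mu(C)-\mu'(C)|.\tag{2}$$

### 2.2 Two Inequalities

The first is the standard maximal inequality for bounded variables (see [BLM13, Chapter 2]).

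**Lemma 2.1.** *Let $\xi_1,\dots,\xi_n$ be independent, with mean zero and $|\xi_v|\le b$. For every finite nonempty $X\subseteq[0,\lambda]^n$,*
$$\mathbb E\max_{x\in X}\sum_v\xi_vx_v\le b\lambda\sqrt{2n\ln|X|}.$$

The second says that small codegrees allow degrees to be estimated from a sample of the vertices.

**Lemma 2.2.** *Let $\mu$ be $(D,\delta)$-bounded, and let $\mathcal C$ be a set of constraints containing $v$. Let $W$ contain each vertex independently with probability $\rho$. Let $Y$ be the total intensity of those $C\in\mathcal C$ whose vertices other than $v$ all lie in $W$. Then*
$$\mathbb E\,|\rho^{1-k}Y-\mu(\mathcal C)|\le\rho^{1-k}\sqrt{kD\delta}.$$

*Proof.* We have $\mathbb EY=\rho^{k-1}\mu(\mathcal C)$. The terms of $Y$ given by $C$ and $C'$ are independent unless these constraints share a vertex other than $v$. For each $C$, such $C'$ have total intensity at most $(k-1)\delta$. So $\operatorname{Var}Y\le kD\delta$. ∎

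## 3 Copies of a Vertex Have Additive Cost

Throughout this section $k,\Omega,\mathcal F,h,\beta$ and $D$ are fixed, and $\mu$ is $(D,\delta)$-bounded.

### 3.1 Atoms

An *atom type* $a$ is a measure $w_a$, of total mass at most one, on the maps $\pi:\Omega\to\Omega$. An *atom* of type $a$ is a variable $s\in\Omega$ with one *port* for each $\pi$. This port has weight $w_a(\pi)$ and shows the value $\pi(s)$. The *ordinary* type $\mathsf O$ puts weight one on the identity.

Fix a finite set $\mathcal A$ of types and an integer $L\geq 1$, and let $\mathcal T=\{0,\dots,L\}^{\mathcal A}$. We identify a type with the corresponding unit vector of $\mathcal T$. Given *states* $t_v\in\mathcal T$ for $v\in V$, we build an instance as follows.

1. At each vertex $v$, place $t_v(a)$ atoms of each type $a$. The atoms are the variables of the instance.
2. For each $C=(f;v_1,\dots,v_k)$ and each choice of one port at every $v_i$, consider the constraint that applies $f$ to the values shown by these ports. Include a Poisson number of copies of it, independently. The mean is $\mu(C)$ times the product of the weights of the ports.

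If every state is $\mathsf O$, the result is $\Phi(\mu)$. Put $B=|\mathcal A|L$ and $\lambda=1+DB^{k-1}$. The ports at a vertex have total weight at most $B$. So an atom lies in at most $\lambda-1$ constraints in expectation.

Now draw the states independently from a law $\nu$ on $\mathcal T$, and let $F(\nu)$ be the expected free energy. Let $\psi_v(t)$ be the expected free energy when the state of $v$ is set to $t$, minus the same quantity when it is set to $0$. The other states still have law $\nu$. Then $0\le\psi_v(t)\le B\lambda$. Define
$$\operatorname{err}_v=\max_{t\in\mathcal T}\Big|\psi_v(t)-\sum_{a\in\mathcal A}t(a)\psi_v(a)\Big|.$$

### 3.2 The Additivity Lemma

**Lemma 3.1.** *For all $\eta,\varepsilon>0$ there is $\delta>0$, independent of $n$, $\mu$ and $\nu$, such that $\sum_v\operatorname{err}_v\le\varepsilon n$ whenever $\nu(t)\ge\eta$ for all $t\in\mathcal T$.*

Consider the vector that lists, for every $v$, the cost of one more atom at $v$. We show that it can be approximately described by far fewer than $n$ bits. It is therefore almost uncorrelated with the state of a typical vertex. The conclusion is akin to stochastic stability in spin glasses [AC98]. The proof borrows the ideas of low-complexity gradients [CD16] and of estimation from a vertex sample [AKK99].

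*Proof.* Fix a type $a$. Given the states and the constraints, let $\Gamma_v$ be the expected increase of $F$ when a new atom of type $a$ is added at $v$, together with its constraints. If $t,t+a\in\mathcal T$, then
$$\mathbb E[\Gamma_v\mid t_v=t]=\psi_v(t+a)-\psi_v(t).$$
We will show that for any $\varepsilon'>0$, if $\delta$ is small enough, then for every $t\in\mathcal T$,
$$\sum_v\big|\mathbb E[\Gamma_v\mid t_v=t]-\mathbb E\Gamma_v\big|\le\varepsilon'n.\tag{3}$$
Applying (3) to $t$ and to $0$ gives $\sum_v|\psi_v(t+a)-\psi_v(t)-\psi_v(a)|\le2\varepsilon'n$. Every state is reached from $0$ by adding at most $B$ atoms. So $\sum_v\operatorname{err}_v\le2B|\mathcal T|\varepsilon'n$, which suffices.

**Step 1: Replacing the Gibbs measure by a sample.** Let $R$ be the Poisson family of constraints on the new atom. Let $R(s,\sigma)$ be their total cost when that atom has value $s$ and the old atoms have values $\sigma$. Then
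$$\Gamma_v=-\frac1\beta\,\mathbb E_R\ln\langle z(\sigma,R)\rangle,\qquad z(\sigma,R)=\frac1{|\Omega|}\sum_{s\in\Omega}e^{-\beta(h(s)+R(s,\sigma))}.$$
Draw $\sigma^1,\dots,\sigma^N$ independently from the Gibbs measure, using the same sample for all $v$. Put
$$\Gamma'_v=-\frac1\beta\,\mathbb E_R\ln\Big(\frac1N\sum_{i=1}^Nz(\sigma^i,R)\Big)\in[0,\lambda].$$
For fixed $R$, the values of $z$ lie in $[e^{-\beta(1+|R|)},1]$. On this interval the logarithm has Lipschitz constant $e^{\beta(1+|R|)}$. The sample mean differs from $\langle z\rangle$ by at most $N^{-1/2}$ in expectation. As $|R|$ is Poisson with mean less than $\lambda$,
$$\mathbb E|\Gamma_v-\Gamma_v'|\le C_1N^{-1/2},\qquad C_1=C_1(\beta,\lambda).$$

**Step 2: Reducing to finitely many statistics.** The *label* of a vertex $u$ records $t_u$ and the values of the atoms at $u$ in $\sigma^1,\dots,\sigma^N$. There are at most $J=|\mathcal T||\Omega|^{BN}$ labels. The *pattern* of a constraint $C\ni v$ records its function, the position of $v$, and the labels of its other vertices in order. Let $\Lambda_v(x)$ be the total $\mu$-intensity of the constraints containing $v$ with pattern $x$.

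A member of $R$ affects $\Gamma'_v$ only through its table of costs at the pairs $(s,\sigma^i)$. These tables form a Poisson process whose intensity is a fixed linear function of $\Lambda_v$. Each unit of $\Lambda_v$ contributes intensity at most $B^{k-1}$. Hence $\Gamma'_v=\Psi(\Lambda_v)$ for a fixed nonnegative function $\Psi$, defined on all nonnegative vectors. One more table changes $-\beta^{-1}\ln(\cdot)$ by at most one, so
$$|\Psi(\Lambda)-\Psi(\Lambda')|\le B^{k-1}\|\Lambda-\Lambda'\|_1.$$

**Step 3: Reading few labels.** Let $W$ contain each vertex with probability $\rho$, independently of everything else. Define $\hat\Lambda_v$ like $\Lambda_v$, but count only the constraints whose vertices other than $v$ lie in $W$, and multiply by $\rho^{1-k}$. Put $\Gamma''_v=\min\{\lambda,\Psi(\hat\Lambda_v)\}$. Condition on the labels and apply Lemma 2.2 to each pattern. This gives
$$\mathbb E|\Gamma'_v-\Gamma''_v|\le C_2\rho^{1-k}\sqrt\delta,$$
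where $C_2$ depends only on $N$ and the fixed parameters.

The vector $(\Gamma''_v)_{v\in V}$ is determined by $W$ and the labels on $W$. So it belongs to a set $X_W\subseteq[0,\lambda]^V$ that depends only on $W$ and $\mu$, with $|X_W|\le J^{|W|}$.

**Step 4: Decorrelation.** Let $\xi_v=\pm\big(\mathbf 1\{t_v=t\}/\nu(t)-1\big)$. Choose the signs deterministically so that the left side of (3) equals $\mathbb E\sum_v\xi_v\Gamma_v$. The $\xi_v$ have mean zero, are bounded by $1/\eta$, and are independent of each other and of $W$. Replace $\Gamma$ by $\Gamma''$, and apply Lemma 2.1 conditionally on $W$. Since $\mathbb E\sqrt{|W|}\le\sqrt{\rho n}$,
$$\mathbb E\sum_v\xi_v\Gamma_v\le\frac n\eta\Big(C_1N^{-1/2}+\lambda\sqrt{2\rho\ln J}+C_2\rho^{1-k}\sqrt\delta\Big).$$
Choose $N$ large, then $\rho$ small, and then $\delta$ small. This proves (3). ∎

### 3.3 Changing the Law of the States

Lemma 3.1 needs every state to have positive probability. The next lemma arranges this at small cost.

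**Lemma 3.2.** *Let $\nu_0,\nu_1$ be laws on $\mathcal T$, and let $0<\theta<1$. Let $\psi^x_v$ denote $\psi_v$ under the law*
$$\nu^x=(1-\theta)\big((1-x)\nu_0+x\nu_1\big)+\theta\,\mathrm{Unif}(\mathcal T),\qquad 0\le x\le1.$$
*Then*
$$\Big|F(\nu_1)-F(\nu_0)-(1-\theta)\int_0^1\sum_{v}\sum_{t}(\nu_1(t)-\nu_0(t))\,\psi_v^x(t)\,dx\Big|\le2\theta B\lambda n.$$

*Proof.* The expected free energy is affine in the law of each individual state. So the derivative of $F(\nu)$ in a direction $\dot\nu$ of total mass zero is $\sum_v\sum_t\dot\nu(t)\psi_v(t)$. The integral term is therefore $F(\nu^1)-F(\nu^0)$. Since $0\le\psi_v\le B\lambda$, the same formula gives $|F(\nu^i)-F(\nu_i)|\le\theta B\lambda n$ for $i=0,1$. ∎

Lemma 3.1 applies to all the laws $\nu^x$, with $\eta=\theta/|\mathcal T|$.

## 4 Random Signs Are the Worst Signs

In this section we prove Theorem 1.4. Let $\Omega=\{\pm1\}$ and $h=0$. We use four atom types:

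- the ordinary type $\mathsf O$;
- the type $\mathsf S$, with weight $1/2$ on each of the maps $s\mapsto s$ and $s\mapsto-s$;
- the type $\mathsf P$, with weight $1/2$ on the constant map $+1$;
- the type $\mathsf M$, with weight $1/2$ on the constant map $-1$.

If every state is $\mathsf S$, we obtain $\Phi(\mu)$ with random negations. So we wish to show that an $\mathsf O$ atom costs no more than an $\mathsf S$ atom.

If all other variables were held fixed, this would amount, for the minimum cost, to the inequality $\mathbb E|Y+Y'|\ge\mathbb E|Y-Y'|$ for i.i.d. $Y,Y'$ (see [BLRS94]). But the other variables can respond to the new constraints. We handle this by comparing $\mathsf O$ and $\mathsf S$ in the presence of many $\mathsf P$ and $\mathsf M$ atoms, whose costs then almost cancel.

**Lemma 4.1.** *Let $m\ge2$ and $L=m+1$. For every law $\nu$ and every vertex $v$,*
$$\psi_v(\mathsf O)\le\psi_v(\mathsf S)+\frac{\psi_v(\mathsf P)+\psi_v(\mathsf M)}m+2\operatorname{err}_v.$$

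*Proof.* Generate the instance with $t_v=0$, and let $\langle\cdot\rangle$ be its Gibbs average. An *open constraint* is a constraint $C\ni v$ together with a port at each of its other vertices. Give it intensity $\frac12\mu(C)$ times the product of the weights of these ports.

Let $Q_1,\dots,Q_{2m}$ be independent Poisson families of open constraints with this intensity. Write $Q_i^s(\sigma)$ for the total cost of $Q_i$ when $s\in\{\pm1\}$ is put in the position of $v$. Atoms at $v$ can be generated from these families, using different families for different atoms:

- a $\mathsf P$ atom contributes the cost $Q_i^{+1}$, and an $\mathsf M$ atom contributes $Q_i^{-1}$;
- an $\mathsf O$ atom with value $s$ contributes $Q_i^s+Q_j^s$, where $i\ne j$;
- an $\mathsf S$ atom with value $s$ contributes $Q_i^s+Q_j^{-s}$, where $i\ne j$.

Let $a_i=-1$ for $i\le m$ and $a_i=+1$ for $i>m$. Define
$$U_i=\Big\langle\exp\Big(-\beta Q_i^{-a_i}-\beta\sum_{l\ne i}Q_l^{a_l}\Big)\Big\rangle,\qquad\kappa_{ij}=-\frac1\beta\,\mathbb E\ln\frac{U_i+U_j}2.$$
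We have $\sum_ia_i=0$, and $-\ln x=\int_0^\infty(e^{-xy}-e^{-y})\,dy/y$ for $x>0$. Therefore
$$\sum_{i,j}a_ia_j\kappa_{ij}=\frac1\beta\,\mathbb E\int_0^\infty\Big(\sum_ia_ie^{-yU_i/2}\Big)^2\frac{dy}y\ \ge\ 0.\tag{4}$$

We now identify $\kappa_{ij}$. Suppose $i\ne j$. Each family $Q_l$ with $l\ne i,j$ enters $U_i$ and $U_j$ with the same sign $a_l$, and so acts as a $\mathsf P$ or $\mathsf M$ atom. The pair $(Q_i,Q_j)$ has signs $(-a_i,a_j)$ in $U_i$ and signs $(a_i,-a_j)$ in $U_j$. Averaging $U_i$ and $U_j$ is thus averaging over the value of one more atom. That atom has type $\mathsf S$ if $a_i=a_j$, and type $\mathsf O$ otherwise. When $i=j$, there are only $\mathsf P$ and $\mathsf M$ atoms. So $\kappa_{ij}=\psi_v(t)$ for the following states $t$.

| Pairs $(i,j)$ | Number | $a_ia_j$ | State $t$ |
|---|---|---|---|
| $i\ne j$, both $\le m$ | $m(m-1)$ | $+1$ | $\mathsf S+m\mathsf P+(m-2)\mathsf M$ |
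| $i\ne j$, both $>m$ | $m(m-1)$ | $+1$ | $\mathsf S+(m-2)\mathsf P+m\mathsf M$ |
| one $\le m$, one $>m$ | $2m^2$ | $-1$ | $\mathsf O+(m-1)\mathsf P+(m-1)\mathsf M$ |
| $i=j\le m$ | $m$ | $+1$ | $(m+1)\mathsf P+(m-1)\mathsf M$ |
| $i=j>m$ | $m$ | $+1$ | $(m-1)\mathsf P+(m+1)\mathsf M$ |

In (4), replace each $\psi_v(t)$ by $\sum_at(a)\psi_v(a)$. The total error is at most $4m^2\operatorname{err}_v$. The coefficient of $\psi_v(\mathsf P)$, and also of $\psi_v(\mathsf M)$, is
$$m(m-1)(2m-2)-2m^2(m-1)+2m^2=2m.$$
We obtain
$$0\le2m(m-1)\psi_v(\mathsf S)-2m^2\psi_v(\mathsf O)+2m\big(\psi_v(\mathsf P)+\psi_v(\mathsf M)\big)+4m^2\operatorname{err}_v.$$
Divide by $2m^2$ and use $\psi_v(\mathsf S)\ge0$. ∎

*Proof of Theorem 1.4.* Choose $\beta$ and $m\ge2$ so that $\beta^{-1}\ln2\le\varepsilon/4$ and $2^{k-1}D/m\le\varepsilon/4$. Put $L=m+1$. Choose $\theta>0$ so that $\theta B\le1$ and $2\theta B\lambda\le\varepsilon/4$. Let $\nu_0$ and $\nu_1$ be the point masses at $\mathsf O$ and $\mathsf S$. By Lemma 3.1, we may choose $\delta$ so that $2\sum_v\operatorname{err}_v\le\varepsilon n/4$ under every $\nu^x$.

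Under $\nu^x$, the ports at a vertex have expected total weight at most $1+\theta B\le2$. The cost of an atom is at most its expected number of constraints, so
$$\psi^x_v(\mathsf P)+\psi^x_v(\mathsf M)\le2^{k-1}D.$$
Lemma 4.1 now gives $\sum_v(\psi^x_v(\mathsf S)-\psi^x_v(\mathsf O))\ge-\varepsilon n/2$ for every $x$. By Lemma 3.2 and (1),
$$\operatorname{val}(\mu)\le F(\nu_0)\le F(\nu_1)+\tfrac34\varepsilon n\le\operatorname{val}^\pm(\mu)+\varepsilon n.\qquad∎$$

## 5 Cliques Are the Worst Hosts

In this section we prove Theorems 1.3 and 1.5. Their constraints have a common form.

**Definition 3.** A *tag* is a partially defined map $\varphi$ from $\Omega$ to $\Omega$, and a *slot* is a pair $(v,\varphi)$ of a vertex and a tag. A *matching constraint* is a $k$-tuple of slots $(v_i,\varphi_i)$. It has cost one if the values $\varphi_i(\sigma(v_i))$ are all defined and equal, and cost zero otherwise.

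A clause, or an edge in adaptable coloring, forbids a single assignment. It is represented by tags that are defined only at the forbidden value and send it to a fixed element of $\Omega$. An edge carrying a perfect matching of forbidden pairs is represented by tags that are permutations.

### 5.1 A Comparison Lemma

The next lemma is a form of the interpolation method [FL03, BGT13]. In this lemma, and in the clique models below, a constraint may repeat a vertex.

**Lemma 5.1.** *Let $\mu,\mu'$ be intensities on matching constraints. If $\mu(A^k)\le\mu'(A^k)$ for every set $A$ of slots, then $\operatorname{val}(\mu)\le\operatorname{val}(\mu')$.*

*Proof.* The derivative of $\operatorname{val}((1-x)\mu+x\mu')$ in $x$ is $\mathbb E\sum_C(\mu'(C)-\mu(C))I_C$, where $I_C$ is the increase in $\min H$ caused by adding $C$. With $S_y=\{\sigma:H(\sigma)\le\min H+y\}$, we have
$$I_C=\int_0^1\mathbf 1\{\text{every }\sigma\in S_y\text{ violates }C\}\,dy.$$
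Fix $y$, and consider the slots $(v,\varphi)$ for which $\sigma\mapsto\varphi(\sigma(v))$ is defined on all of $S_y$. Partition them into classes according to this function on $S_y$. A constraint is violated throughout $S_y$ exactly when all its slots lie in one class. Such constraints form a disjoint union of sets $A^k$, so the derivative is nonnegative. ∎

### 5.2 Cloning

Let $\mathbf d=(d_\varphi)$ be a nonnegative vector indexed by the tags. The *clique model* $K_L(\mathbf d)$ has $L$ vertices. For each $\varphi$ it has $\mathrm{Po}(d_\varphi L/k)$ constraints, whose $k$ vertices are independent and uniform and whose tags all equal $\varphi$. Let $g_L(\mathbf d)$ be its expected minimum cost divided by $L$. This function is nondecreasing, and by (2) it is 1-Lipschitz in the $\ell^1$ norm.

For an intensity $\mu$, let $d_{v,\varphi}$ be the total intensity of the constraints containing the slot $(v,\varphi)$. Write $\mathbf d_v=(d_{v,\varphi})_\varphi$.

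**Proposition 5.2.** *Fix $k$, $\Omega$ and $h$. For all $L,D,\varepsilon$ there is $\delta>0$ such that every $(D,\delta)$-bounded intensity on matching constraints with distinct vertices satisfies*
$$\operatorname{val}(\mu)\le\sum_vg_L(\mathbf d_v)+\varepsilon n.$$

*Proof.* Use the single atom type $\mathsf O$, so that a state is a number of clones. Let $\nu_0$ be the point mass at $1$. Let $\nu_1$ give probability $1/L$ to the state $L$ and the remaining probability to $0$. Then
$$\Big|\sum_t(\nu_1(t)-\nu_0(t))\psi_v(t)\Big|=\Big|\frac{\psi_v(L)}L-\psi_v(1)\Big|\le\operatorname{err}_v.$$
Under $\nu_1$, let $W$ be the set of vertices in state $L$, and let $\mu_W$ be the resulting intensity on their clones. The expected number of clones is $n$. Choose $\beta$ large, then $\theta$ small, and then $\delta$ small. Lemmas 3.1 and 3.2, together with (1), give
$$\operatorname{val}(\mu)\le\mathbb E\operatorname{val}(\mu_W)+\varepsilon n/2.\tag{5}$$

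Fix $W$. Let $d'_{v,\varphi}$ be $L^{k-1}$ times the total $\mu$-intensity of the constraints that contain $(v,\varphi)$ and have all their other vertices in $W$. Given a set $A$ of slots on the clones, let $x_{v,\varphi}$ be the fraction of clones $v'$ of $v$ with $(v',\varphi)\in A$. By the AM–GM inequality,
$$\mu_W(A^k)=L^k\sum_{C\text{ inside }W}\mu(C)\prod_{(v,\varphi)\in C}x_{v,\varphi}\ \le\ \sum_{v\in W}\sum_\varphi\frac{d'_{v,\varphi}L}{k}\,x_{v,\varphi}^k.$$
The right side is the intensity of $A^k$ in the disjoint union of the models $K_L(\mathbf d'_v)$, $v\in W$. (For Gaussian multi-species models, Bates and Sohn [BS25] make an analogous comparison with a single species.) By Lemma 5.1,
$$\operatorname{val}(\mu_W)\le\sum_{v\in W}L\,g_L(\mathbf d'_v).$$

The event $v\in W$ has probability $1/L$ and is independent of $\mathbf d'_v$. So $\mathbb E\operatorname{val}(\mu_W)\le\sum_{v\in V}\mathbb E\,g_L(\mathbf d'_v)$. Lemma 2.2 with $\rho=1/L$ gives $\mathbb E\|\mathbf d'_v-\mathbf d_v\|_1\le\varepsilon/2$ when $\delta$ is small. Combining this with (5) finishes the proof. ∎

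### 5.3 Applications

*Proof of Theorem 1.3.* Clauses use two tags. The model $K_L(\mathbf d)$ is then adaptable 2-coloring of a random hypergraph whose red and blue densities may differ. Suppose that $d=\|\mathbf d\|_1\le D$.

Delete the clauses of $K_L(\mathbf d)$ that repeat a vertex. Their expected number is at most $kD$, and the remaining intensity is $(D,kD/L)$-bounded. After random negations, what remains is a subformula of uniform random $k$-SAT at density $d/k$. So for large $L$, Theorem 1.4 gives
$$g_L(\mathbf d)\le e_{k,L}(d/k)+\varepsilon/4+kD/L.$$
The functions $e_{k,L}$ are 1-Lipschitz, so they converge to $e_k$ uniformly on $[0,D]$. We may therefore fix $L$ such that $g_L(\mathbf d)\le e_k(d/k)+\varepsilon/2$ for all these $\mathbf d$. Now apply Proposition 5.2 with $\varepsilon/2$. ∎

*Proof of Theorem 1.5.* Take $k=2$, and represent each edge by a matching constraint as follows.

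In (a), take $\Omega=\{0,1\}$ and $h(s)=1-s$, and let an edge cost one when both ends equal $1$. The minimum cost is the vertex cover number, since a violated edge can be repaired by setting one end to $0$.

In (b), identify each list with $\{1,\dots,q\}$ and extend every matching to a perfect one, which can only increase $X$. The tags are permutations. A constraint whose two tags are the same permutation is violated exactly when it is monochromatic.

In (c), use one tag for each color.

Give each edge of $G$ intensity $p$. This intensity is $(d,d/\Delta)$-bounded, and in (c) each slot has total intensity at most $d/q$. We can couple $G_p$ with the Poisson instance so that the latter misses at most $n\Delta p^2=nd^2/\Delta$ edges of $G_p$ in expectation.

By monotonicity, we may increase each $\mathbf d_v$ until its sum is $d$. In (c) we do so by making every coordinate $d/q$. The model $K_L(\mathbf d_v)$ then differs from the model defining $X_L$ in $O_d(1)$ edges in expectation. So $g_L(\mathbf d_v)\le(\mathbb EX_L+O_d(1))/L$. Choose $L$ for which this is at most the lower limit plus $\varepsilon/3$. Apply Proposition 5.2 with $\varepsilon/3$, and take $\Delta_0$ large. ∎

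## 6 From Few Violations to None

In this section we prove Theorems 1.1 and 1.2. The case $k=2$ of Theorem 1.2 has a direct proof, which is given in Appendix A. In Sections 6.1 and 6.2 we assume $k\ge3$.

Regard a clause as an ordered tuple of literals on distinct variables. Let $u$ be the intensity with $u(C)=(2n)^{-k}$ for every clause $C$.

**Proposition 6.1.** *Fix $k\ge3$, $K>0$ and $0<\varepsilon\le1$. Suppose that $\mu(C)\le Kn^{1-k}$ for every clause $C$, and that $\operatorname{val}(\mu+\varepsilon nu)=o(n)$. Then $\Phi(\mu)$ is w.h.p. satisfiable.*

For uniform formulas this is [Pan26, Proposition 5.1], which is based on [Car26, OAI26]. We follow the same strategy. Only the sprinkled clauses need to be uniform, and we give the full proof to verify this.

Sprinkle clauses onto $\Phi(\mu)$ in continuous time, so that the formula $\Phi_t$ at time $t$ has intensity $\mu+tu$. A partial assignment *violates* a clause if it assigns all of the clause's variables and makes every literal false. A family of clauses *covers* a set $S$ of partial assignments if every member of $S$ violates some clause of the family. Below, $n$ is large, and the positive constants $c_0$ and $C_3,C_4,\dots$ depend only on $k$ and $K$.

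### 6.1 Short Clauses and Long Clauses

Fix a variable $v$ and put $\lambda_0=2^{k-1}k(K+1)$. For a set $S$ of partial assignments of $V\setminus\{v\}$, let $\Pi(S)$ be the probability that $\mathrm{Po}(\lambda_0)$ uniform $(k-1)$-clauses on $V\setminus\{v\}$ cover $S$.

**Lemma 6.2.** *Suppose $\Pi(S)\ge y>0$ and $0<x\le n$. The clauses avoiding $v$ that are sprinkled during an interval of length $x$ fail to cover $S$ with probability at most $2\exp(-c_0xy^{k/(k-1)})$.*

*Proof.* Put $\ell=(k+8)(2\lambda_0/y)^{1/(k-1)}$. If $\ell>n$, then $xy^{k/(k-1)}$ is bounded by a constant, and the claim is trivial for small $c_0$. So assume $\ell\le n$. A *batch* consists of the clauses avoiding $v$ that are sprinkled during an interval of length $\ell$. Such clauses arrive at rate at least $1/2$.

Let $S'$ be any nonempty set of partial assignments, and let $b$ be the number of literals that are false throughout $S'$. A uniform $i$-clause covers $S'$ with probability $b_i=2^{-i}\binom bi/\binom{n-1}i$. A batch covers $S'$ with probability at least $1-e^{-\ell b_k/2}$. Moreover,
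$$b_k\ge b_{k-1}\frac{b-k+1}{2n}.$$
If $b-k+1\ge8n/\ell$, the batch succeeds with probability at least $1-e^{-2b_{k-1}}\ge b_{k-1}$, since $b_{k-1}\le1/2$. Otherwise $b\le(k+8)n/\ell$, and so $b_{k-1}\le(b/n)^{k-1}\le y/(2\lambda_0)$. In both cases, replacing one $(k-1)$-clause by a batch lowers the probability of covering $S'$ by at most $y/(2\lambda_0)$.

Replace the short clauses in the definition of $\Pi(S)$ by independent batches, one at a time. At each step, take $S'$ to be the part of $S$ not covered by all the other clauses; if it is empty, nothing is lost. It follows that $\mathrm{Po}(\lambda_0)$ batches cover $S$ with probability at least $y/2$.

Repeat this experiment $j=\lceil4/y\rceil$ times. All trials fail with probability at most $e^{-2}$. They use more than $4j\lambda_0$ batches with probability at most $1/4$. Hence an interval of length $4j\lambda_0\ell\le C_3y^{-k/(k-1)}$ covers $S$ with probability at least $1/2$. Disjoint intervals are independent, and the lemma follows. ∎

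### 6.2 Deleting Variables

*Proof of Proposition 6.1.* Let $r(\Phi)$ be the least number of variables left unassigned by a partial assignment that violates no clause of $\Phi$. This is at most the minimum number of clauses violated by a full assignment. Define
$$T_j=\min\big\{\varepsilon n,\ \inf\{t\ge0:r(\Phi_t)>j\}\big\}.$$
Define $T_j^v$ in the same way for $\Phi_t-v$, the formula obtained by removing $v$ and its clauses. Put $\gamma=2(k-1)/k>1$. We claim that for all $j$, $v$ and $x>0$,
$$\mathbb P[T^v_j-T_j>x]\le C_4x^{-\gamma}.\tag{6}$$

We may assume $x\le n$. Let $S_t$ be the set of partial assignments of $V\setminus\{v\}$ that leave at most $j$ variables unassigned and violate no clause of $\Phi_t-v$. These sets decrease with $t$.

For $s=\pm1$, take the clauses of $\Phi_{\varepsilon n}$ whose literal on $v$ is made false by the value $s$, and remove that literal. Call the resulting family $R_s$. The families $R_{+1}$ and $R_{-1}$ are independent of each other and of the process $(S_t)$. In $R_s$, each $(k-1)$-clause has intensity at most $k(K+1)n^{1-k}$. So $R_s$ covers a given set $S$ with probability at most $\Pi(S)$.

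Suppose that $T^v_j-T_j>x$. Then $r(\Phi_{T_j})>j$, so no member of $S_{T_j}$ can be extended to $v$ without a violation. Hence $R_{+1}$ and $R_{-1}$ both cover $S_{T_j}$, and therefore both cover its subset $S_{T_j^v-x}$. Let $Y=\Pi(S_{T^v_j-x})$ if $T_j^v>x$, and let $Y=0$ otherwise. Conditioning on $(S_t)$ gives
$$\mathbb P[T^v_j-T_j>x]\le\mathbb EY^2.$$

For $y>0$, let $\tau$ be the first time at which $\Pi(S_t)\ge y$. If $Y\ge y$, then $\tau\le T_j^v-x$, and so $S_{\tau+x/2}\ne\emptyset$. By the strong Markov property and Lemma 6.2,
$$\mathbb P[Y\ge y]\le2\exp(-c_0xy^{k/(k-1)}/2).$$
Integrating against $2y\,dy$ proves (6).

Now suppose that $T_{j+1}-T_j>x$. At time $T_j+x$ we have $r=j+1$. Each of the $j+1$ variables $v$ left unassigned by an optimal partial assignment then satisfies $T^v_j>T_j+x$. Therefore
$$(j+1)\,\mathbb P[T_{j+1}-T_j>x]\le\sum_v\mathbb P[T^v_j-T_j>x]\le C_4nx^{-\gamma}.$$
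Since $\gamma>1$ and probabilities are at most one, integration gives $\mathbb E[T_{j+1}-T_j]\le C_5(n/(j+1))^{1/\gamma}$. Summing over $j<m$,
$$\mathbb E[T_m-T_0]\le C_6\,n\,(m/n)^{1-1/\gamma}.$$

If $\Phi_0$ is unsatisfiable and $r(\Phi_{\varepsilon n})\le m$, then $T_m-T_0=\varepsilon n$. By Markov's inequality,
$$\mathbb P[\Phi_0\text{ is unsatisfiable}]\le\frac{\operatorname{val}(\mu+\varepsilon nu)}m+\frac{C_6}\varepsilon\Big(\frac mn\Big)^{1-1/\gamma}.$$
Both terms tend to zero for a suitable $m=o(n)$. ∎

### 6.3 The Threshold

*Proof of Theorem 1.2 for $k\ge3$.* Choose $\varepsilon\in(0,1]$ with $d+k\varepsilon<k\alpha_k$. The intensity $\mu+\varepsilon nu$ has degrees at most $d+k\varepsilon$ and codegrees $O(1/n)$. Since $e_k$ vanishes below $\alpha_k$, Theorem 1.3 gives $\operatorname{val}(\mu+\varepsilon nu)=o(n)$. Now apply Proposition 6.1. ∎

*Proof of Theorem 1.1.* For (a), give the clause of each colored edge intensity $-\ln(1-d/\Delta)=O(n^{1-k})$. Each clause is then present with probability $d/\Delta$, and the degrees are at most $d+o(1)$. So Theorem 1.2 applies.

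For (b), by averaging, it suffices to color the edges uniformly at random. The case $k=2$ is Snow's theorem [Sno26]. For $k\ge3$ the statement also follows from [Pol27], but a short argument is available here. The instance differs from $K_n(d/2,d/2)$ in $O(1)$ clauses in expectation. Since
$$\frac{x_1^k+x_2^k}2\ge\Big(\frac{x_1+x_2}2\Big)^k\qquad(x_1,x_2\ge0),$$
Lemma 5.1 gives $g_n(d/2,d/2)\ge e_{k,n}(d/k)$, which tends to $e_k(d/k)>0$. The minimum number of violated edges has variance $O(n)$ by the Efron–Stein inequality. It is therefore w.h.p. positive. ∎

## Appendix A: Clauses of Length Two

Here we prove Theorem 1.2 for $k=2$, so $d<2$. We use the bicycles of Chvátal and Reed [CR92], and count them with a matrix bound.

A *chain* consists of literals $w_1,\dots,w_s$ on distinct variables, with $s\ge2$, together with the clauses $\bar w_i\vee w_{i+1}$ for $i<s$. A *bicycle* is a chain with two further, distinct clauses $x\vee w_1$ and $\bar w_s\vee y$, where $x$ and $y$ are literals on variables of the chain.

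**Every unsatisfiable formula contains a bicycle.** Take a longest chain in a minimal unsatisfiable subformula. By minimality, each variable of this subformula occurs with both signs. So some clause contains $w_1$ and some clause contains $\bar w_s$. Neither is a clause of the chain, and since the chain is longest, all such clauses use only its variables.

We obtain a bicycle unless $\bar w_s\vee w_1$ is the only clause containing $w_1$ or $\bar w_s$. In that case the chain closes into a cycle, and we repeat the argument for each of its rotations. If no rotation gives a bicycle, then the cycle shares no variable with any other clause. As the cycle is satisfiable, this contradicts minimality.

**Counting bicycles.** Let $A$ be the symmetric matrix, indexed by literals, whose $(w,w')$ entry is the total intensity of $w\vee w'$ in its two orders. Its entries are at most $2K/n$. Its row sums $d_w$ satisfy $d_w+d_{\bar w}\le d$.

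Let $Z$ be the diagonal matrix with entries $\sqrt{d_w}$, and let $P$ be the permutation matrix of negation. Then $A=Z\hat AZ$, where $\hat A$ is a normalized adjacency matrix, so $\|\hat A\|\le1$. Also
$$\|ZPZ\|=\max_w\sqrt{d_wd_{\bar w}}\le d/2.$$
The expected number of chains on $s$ variables is therefore at most
$$\mathbf 1^{\mathsf T}(PA)^{s-1}\mathbf 1=(Z\mathbf 1)^{\mathsf T}\hat A\,(ZPZ\hat A)^{s-2}\,Z\mathbf 1\le dn\,(d/2)^{s-2}.$$
There are at most $2s$ choices for each of $x$ and $y$. So the expected number of bicycles is at most
$$\sum_{s\ge2}dn\,(d/2)^{s-2}\Big(\frac{4Ks}n\Big)^2=O(1/n).$$
Hence $\Phi(\mu)$ is w.h.p. satisfiable. ∎
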